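# Converse Bounds on the Number of Files and Multicast Groups in Heterogeneous Coded Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercuboid design of Woolsey, Chen and Ji for Coded Distributed Computing (CDC) reduces the communication load by a factor of $r-1$ at computation load $r$. It uses $X=m_1\cdots m_r$ files and $X$ multicast groups of $r$ nodes. We show that these numbers can be improved very little. Keep the storage sizes, function assignment, load and group size of that design, with $r\ge3$. Allow any mapping with $r$ copies of each file, and any zero-error shuffle, possibly nonlinear and interactive. Then at least $X^{1-2/r}/e$ files and $X^{1-1/r}/(2e)$ groups are needed. If the members of each group transmit equal amounts, the bounds become $X^{1-1/r}$ and $X/2$, and for hypercubes we obtain both minima exactly. We also characterize the $r$-copy mappings that admit the maximal gain $r$ when every node is a reducer: their batches are the bases of a paving matroid. For $K$ identical nodes and fixed $r\ge3$, the least number of batches at gain $r$ is $(1-\alpha^r-(1-\alpha)^r+o(1))\binom Kr$, where $\alpha=r^{-1/(r-1)}$.

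**Index Terms:** Coded Distributed Computing, Converse, Heterogeneity, Multicast groups, Number of files, Paving matroids

## I. Introduction

Coded Distributed Computing, due to Li *et al.* [2], maps each input file at $r$ of $K$ nodes and thereby divides the traffic of the Shuffle phase by $r$. The scheme needs $\binom Kr$ file batches and $\binom K{r+1}$ multicast groups, which limits the size of the networks that can run it.

Both numbers drop sharply if the gain is lowered to $r-1$. In [3], Konstantinidis and Ramamoorthy used $m^{r-1}$ files and $(m-1)m^{r-1}$ groups for $K=mr$ identical nodes. In [1], Woolsey *et al.* treated heterogeneous networks by a hypercuboid with sides $m_1,\dots,m_r$, which has $X=\prod_i m_i$ files and $X$ groups. They offered this file count as a benchmark, without a lower bound. They also noticed that their two-dimensional example admits the full gain $r=2$ [1, Remark 1]. This raises two questions: how far can $X$ be reduced, and which mappings admit the full gain?

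The closest earlier work concerns coded caching. In [4], Yan *et al.* showed that a regular placement delivery array of maximal gain needs a binomial number of packets, and they constructed the caching analogue of [3]. In [5], Wang *et al.* found the smallest rate-optimal device-to-device arrays at four memory points, one of which corresponds to $r=2$. Chittoor *et al.* [6] and Cheng *et al.* [7] bounded the rate for a given number of packets. None of these results determines the number of files or groups needed at gain $r-1$. At gain $r$, Zhang *et al.* [8] recently showed that some batches can be omitted. For fixed $r$ and large $K$, their design with two equal node sets omits a fraction $2^{1-r}$. Their objective also counts the further splitting of batches, which we do not restrict.

This paper makes three contributions, all for mappings with exactly $r$ copies of each file.

- First, we show that the hypercuboid is nearly optimal among schemes with its storage sizes, function assignment, load and group size. No such scheme, even a nonlinear or interactive one, saves more than a factor $e(K/r)^2$ in files or $2eK/r$ in groups. If the members of each group transmit equal amounts, as in [1]–[3], the saving in groups is at most a factor of $2$.
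- Second, for identical nodes, groups of at most $r$ nodes and equal transmissions, we show that the design of [3] is exactly optimal, and we identify all mappings with the least number of files. A 15-node example shows that exact optimality fails for unequal transmissions.
- Third, when every node is a reducer, we characterize the mappings with gain $r$, with no restriction on the groups. For identical nodes, at most a fraction $3/r$ of the batches can be omitted. We find the exact limit as $K\to\infty$, which is about $1/r$ for large $r$.

Section II gives the model. Sections III and IV treat the gains $r-1$ and $r$. Section V discusses the results and Section VI concludes. The converse proofs are in the appendices.

*Notation Convention.* We write $[n]=\{1,\dots,n\}$. The sets $\mathcal A\cup\{k\}$ and $\mathcal A\setminus\{k\}$ are written $\mathcal A+k$ and $\mathcal A-k$. An $i$-set is a set of $i$ nodes.

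## II. Network Model and Problem Formulation

We use the model of [1], [2]. There are $K$ nodes, $N$ files and $Q$ reduce functions. Each pair of a function and a file has an intermediate value (IV) of $T$ bits. The IVs are independent and uniform. A node computes all IVs of the files mapped to it. Each function is assigned to one node, which must obtain all $N$ of its IVs. Node $k$ maps a fraction $\mu_k$ of the files and is assigned a fraction $q_k>0$ of the functions.

Throughout, **every file is mapped at exactly $r$ nodes**, where $2\le r<K$. Hence $\sum_k\mu_k=r$. For an $r$-set $\mathcal A$, let $\nu(\mathcal A)$ be the fraction of files mapped exactly at $\mathcal A$. We call $\mathcal A$ a *batch* if $\nu(\mathcal A)>0$. The number of batches is $N_{\rm b}\le N$. The network is *homogeneous* if $\mu_k=r/K$ and $q_k=1/K$ for all $k$.

A *shuffle* is a fixed sequence of transmissions. Transmission $\tau$ has a sender $s_\tau$, a multicast group $\mathcal T_\tau\ni s_\tau$, and a length of $\ell_\tau QNT>0$ bits. Its *receivers* are the other members of $\mathcal T_\tau$. Its content $Y_\tau$ is any function of the sender's IVs and of what the sender has received so far. Decoding is error-free. In constructions we assume that $T$ is divisible by $r(r-1)$.

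The communication load is $L=\sum_\tau\ell_\tau$, and $G$ is the number of distinct groups. The uncoded load is
$$L_{\rm u}=\sum_k q_k(1-\mu_k),$$
and the *gain* is $L_{\rm u}/L$. The gain is at most $r$ [2], [9].

**Definition 1.** A shuffle is *balanced* if, within each group, all members send the same total number of bits.

**Definition 2.** In a *cancellation shuffle*, the requested IVs are cut into segments and each segment is used once. Each transmission is an XOR of equally long segments, one requested by each receiver. Each of these segments is computed locally by all other members of the group.

The hypercuboid of [1] has $r$ node sets of sizes $m_i\ge2$. A node in set $i$ has $\mu_k=1/m_i$, and its Function Assignment 2 is
$$q_k\ \propto\ \frac{\mu_k}{1-\mu_k}.\tag{1}$$
Its shuffle is a balanced cancellation shuffle with groups of $r$ nodes and gain $r-1$. Since $L_{\rm u}$ depends only on $(\mu_k,q_k)$, matching its load on the same network means achieving gain $r-1$.

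For any storage sizes $0<\mu_k<1$, define
$$X=\prod_k\mu_k^{-\mu_k},\qquad \bar m=X^{1/r},\qquad \kappa=\prod_k(1-\mu_k)^{\mu_k/r},\qquad m_{\min}=\min_k\frac1{\mu_k}.$$
The AM–GM inequality gives $\bar m\le K/r$. For a hypercuboid, $X=\prod_i m_i$ and $\kappa\ge1/2$.

## III. Designs with Gain $r-1$

### A. Two Examples

*Example 1.* Let $K=mr$ with an integer $m\ge2$, and label the nodes of a homogeneous network by $(i,a)\in[r]\times[m]$. A *Latin hypercube* is a set of $m^{r-1}$ points of $[m]^r$, no two of which agree in $r-1$ coordinates. Take one file for each of its points $x$, and map it at the nodes $(i,x_i)$.

Every other point $y$ defines a group $\{(i,y_i):i\in[r]\}$. In it, node $(i,y_i)$ requests its IVs of the unique file that agrees with $y$ outside coordinate $i$. These IVs are split equally among the other $r-1$ members, and each member sends the XOR of its parts. Every request is served once. The shuffle is balanced, has gain $r-1$, and uses $(m-1)m^{r-1}$ groups. For a single parity check code, this is the design of [3].

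*Example 2.* Let the nodes be the 15 two-element subsets of $[6]$, with one function each. Let the files be the 15 partitions of $[6]$ into three pairs, each mapped at its three pairs. This is the classical generalized quadrangle of order two, with $r=3$ and $K/r=5$.

Write $v_{a,\mathcal A}$ for the IV of node $a$ from file $\mathcal A$. For every two files $\mathcal A=\{s,a,a'\}$ and $\mathcal A'=\{s,b,b'\}$ with a common node $s$, that node sends
$$v_{a,\mathcal A'}\oplus v_{b,\mathcal A}\ \text{ to } a,b,\qquad v_{a',\mathcal A'}\oplus v_{b',\mathcal A}\ \text{ to } a',b'.$$
A pair outside a partition is disjoint from exactly one of its three pairs, so every request is served once. The gain is $2$, with 15 files and 90 groups. For the same network, Example 1 uses 25 files and 100 groups, and the hypercube uses 125 of each. This shuffle is not balanced.

### B. General Heterogeneous Converse

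**Theorem 1.** Let $r\ge3$ and $0<\mu_k<1$, and let the functions be assigned by (1). Suppose that a shuffle has gain at least $r-1$ and that its groups have at most $r$ nodes. Then
$$N\ge\Lambda,\qquad G\ge\kappa\,\bar m\,\Lambda,\qquad\text{where}\quad \Lambda=\bar m^{\,r-2}\max\{e^{-1},\,e^{2-r}m_{\min}\}.\tag{2}$$
If the shuffle is also balanced, then
$$N\ge X^{1-1/r},\qquad G\ge\kappa X.\tag{3}$$

*Proof:* See Appendix A. ∎

**Remark 1.** The theorem does not assume that the mapping has a product structure, or that a hypercuboid with the given storage sizes exists. Some limit on the group size is needed to bound $G$, since one group containing all nodes can carry any shuffle.

### C. Homogeneous Networks

**Theorem 2.** Consider a homogeneous network with $r\ge3$ and $m=K/r$. Every balanced shuffle with gain at least $r-1$ and groups of at most $r$ nodes has
$$N\ge m^{r-1},\qquad G\ge(m-1)m^{r-1}.$$
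Both bounds are attained when $m$ is an integer. If $N=m^{r-1}$, then $m$ is an integer and, after relabeling the nodes, the mapping is a Latin hypercube.

*Proof:* See Appendix B. ∎

Thus the lattice geometry is forced at the optimum. For cancellation shuffles, the file bound survives in a slightly weaker form without any condition on groups or senders.

**Theorem 3.** Let $r\ge3$ and $\mu_k=1/m$ for all $k$. For any function assignment, every cancellation shuffle with gain at least $r-1$ has $N\ge e^{-2}m^{r-2}$.

*Proof:* See Appendix C. ∎

## IV. Designs with Gain $r$

In this section the groups are unrestricted, so every node may hear every transmission.

### A. A Shuffle with Gain $r$

For an $(r+1)$-set $\mathcal S$ and $k\in\mathcal S$, let $a_{\mathcal S,k}=q_k\,\nu(\mathcal S-k)$. This is the normalized size of the request of node $k$ that is computed at the other nodes of $\mathcal S$. Consider the condition
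$$r\,a_{\mathcal S,k}\ \le\ \sum_{j\in\mathcal S}a_{\mathcal S,j}\qquad\text{for all }\mathcal S\text{ and all }k\in\mathcal S.\tag{4}$$

If (4) holds, the numbers $x_j=\frac1r\sum_{k\in\mathcal S}a_{\mathcal S,k}-a_{\mathcal S,j}$ are nonnegative and satisfy $\sum_{j\in\mathcal S-k}x_j=a_{\mathcal S,k}$. Split the request of node $k$ into segments of sizes $x_j$, $j\in\mathcal S-k$, and let node $j$ send the XOR of its $r$ segments. This has gain $r$. Unequal splittings of this kind are known; see [8], [10].

*Example 3.* Let all $q_k$ be equal and fix a set $\mathcal H$ with $r\le|\mathcal H|<K$. For an $r$-set $\mathcal A$ with $j$ nodes outside $\mathcal H$, put
$$\nu_{\mathcal H}(\mathcal A)\ \propto\ \begin{cases}r-j,&j\ge1,\\0,&j=0.\end{cases}\tag{5}$$
To check (4), let $\mathcal S$ have $j$ nodes outside $\mathcal H$.

- If $j=0$ or $j=r+1$, all requests vanish.
- If $j=1$, one request vanishes and the other $r$ are equal.
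- If $2\le j\le r$, the weights sum to $(r+1-j)(r-j)+j(r+1-j)=r(r+1-j)$, which is $r$ times the largest weight.

No batch lies inside $\mathcal H$ or inside its complement. For $r=2$ and $|\mathcal H|=K/2$, this is the two-dimensional hypercube.

### B. Characterization

Call a family of $r$-sets *paving* if there are proper subsets of $[K]$, called hyperplanes, with the following properties. Each hyperplane has at least $r-1$ nodes. Every $(r-1)$-set lies in exactly one hyperplane. The family consists of the $r$-sets that lie in no hyperplane. Such families are the bases of paving matroids of rank $r$ [11, Sec. 2.1].

**Theorem 4.** A mapping admits a shuffle with gain $r$ if and only if (4) holds. In that case its batches form a paving family, and
$$N_{\rm b}\ge\binom{K-1}{r-1}.$$
Conversely, for any function assignment, every paving family is the family of batches of some mapping with gain $r$.

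*Proof:* See Appendix D. ∎

**Remark 2.** In a paving family, every $r-1$ nodes lie in a common batch. In a hypercuboid, two nodes of the same node set share no file. Hence no shuffle extends the observation of [1, Remark 1] to a hypercuboid with $r\ge3$.

### C. The Least Number of Batches

**Theorem 5.** Let $N_{\rm b}^*(K,r)$ be the least number of batches, of possibly unequal sizes, with which a homogeneous network achieves gain $r$. Then
$$N_{\rm b}^*(K,r)\ge\Big(1-\frac3r\Big)\binom Kr,$$
and $N_{\rm b}^*(K,2)=K^2/4$ for even $K$. For fixed $r\ge3$,
$$\lim_{K\to\infty}\frac{N_{\rm b}^*(K,r)}{\binom Kr}=1-\alpha^r-(1-\alpha)^r,\qquad \alpha=r^{-1/(r-1)}.\tag{6}$$

*Proof:* See Appendix E. ∎

## V. Discussions

### A. Homogeneous CDC

Let $K/r$ be an integer and let the groups have at most $r$ nodes. For fixed $r\ge3$, Theorem 1 and Example 1 show that gain $r-1$ takes $\Theta(K^{r-1})$ files and $\Theta(K^r)$ groups, whether or not the shuffle is balanced. As $r\to\infty$, both minima are $(K/r)^{r-O(1)}$.

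At gain $r$, the limit (6) is $\sqrt3-1\approx0.732$ for $r=3$, whereas two equal node sets give $3/4$. For large $r$, the omitted fraction is asymptotic to $1/r$, whereas two equal sets omit $2^{1-r}$. Nevertheless, almost all of the $\binom Kr$ batches of [2] remain necessary.

### B. Heterogeneous CDC

Consider the network of [1, Sec. V-B], with sides $(2,2,2,2,8,8)$, $K=24$ and $r=6$. The hypercuboid has gain $5$ with 1024 files and 1024 groups. By (3), a balanced scheme with the same gain and group size needs at least 323 files and 617 groups. By Theorem 4, gain $6$ needs at least $\binom{23}{5}=33649$ files.

## VI. Conclusions and Future Directions

We showed that, with $r$ copies per file and groups of at most $r$ nodes, the hypercuboid load requires the hypercuboid's numbers of files and groups up to factors polynomial in $K/r$. We also showed that the last unit of gain forces a paving matroid.

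Three cases are not settled here. The first is the exact minimum for unbalanced shuffles, where Example 2 improves on [3]. The second is gain $r-1$ with groups of more than $r$ nodes, beyond the setting of Theorem 3. The third is mappings in which different files have different numbers of copies.

## Appendix A: Proof of Theorem 1

The following notation is used in all appendices. Fix to zero the IVs that are computed by their own reducer; the shuffle remains valid. For $k\notin\mathcal A$, let $V_{k,\mathcal A}$ be the IVs that node $k$ requests from the files mapped at $\mathcal A$. Let $D_k$ collect all $V_{k,\mathcal A}$, and let $Z_k$ collect all $V_{j,\mathcal A}$ with $k\in\mathcal A$. Entropies of IVs and transmissions are in units of $QNT$ bits, so $H(V_{k,\mathcal A})=q_k\nu(\mathcal A)$.

Let $F(\mathcal I)$ be the fraction of files mapped at every node of $\mathcal I$. For $k\notin\mathcal I$, let $F_k^1(\mathcal I)$ be this fraction among the files mapped at $k$, and $F_k^0(\mathcal I)$ the fraction among the other files. Then
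$$F(\mathcal I+k)=\mu_kF_k^1(\mathcal I),\qquad F(\mathcal I)=\mu_kF^1_k(\mathcal I)+(1-\mu_k)F^0_k(\mathcal I).\tag{7}$$
Since every file has $r$ copies,
$$\sum_{|\mathcal I|=i,\ k\notin\mathcal I}F_k^1(\mathcal I)=\binom{r-1}{i}.\tag{8}$$
Write $\tau\to k$ if node $k$ is a receiver of $\tau$.

The first lemma is in the spirit of the result of Natarajan *et al.* [12] that index codes of locality one do no better than fractional coloring.

**Lemma 1.** Suppose that the gain is at least $r-1$ and all groups have at most $r$ nodes. Then all groups have exactly $r$ nodes, and $Y_\tau$ depends only on those $V_{j,\mathcal A}$ with $\mathcal T_\tau\subseteq\mathcal A+j$. Moreover, for $k\notin\mathcal I$,
$$\sum_{\tau\to k,\ \mathcal I\subseteq\mathcal T_\tau}\ell_\tau\ \le\ q_k(1-\mu_k)F_k^0(\mathcal I),\tag{9}$$
with equality for $\mathcal I=\emptyset$.

*Proof:* Let $R_k$ be everything that node $k$ receives. Decodability gives
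$$q_k(1-\mu_k)=I(D_k;R_k\mid Z_k)\le H(R_k\mid Z_k)\le\sum_{\tau\to k}\ell_\tau .$$
Summing over $k$,
$$L_{\rm u}\le\sum_\tau(|\mathcal T_\tau|-1)\ell_\tau\le(r-1)L\le L_{\rm u}.$$
Hence all these inequalities are equalities. In particular, all groups have $r$ nodes, $R_k$ is uniform given $Z_k$, and $R_k$ is a function of $(Z_k,D_k)$.

So $Y_\tau$ is a function of $(Z_k,D_k)$ for every receiver $k$. The same holds for the sender, because $Y_\tau$ is a function of $(Z_{s_\tau},R_{s_\tau})$. The pair $(Z_k,D_k)$ consists of the $V_{j,\mathcal A}$ with $k\in\mathcal A+j$. Thus, if some member of $\mathcal T_\tau$ is outside $\mathcal A+j$, changing $V_{j,\mathcal A}$ never changes $Y_\tau$. This proves the second claim.

Given $Z_k$, the transmissions counted in (9) are jointly uniform. They are also functions of the $V_{k,\mathcal A}$ with $\mathcal I\subseteq\mathcal A$, whose total entropy is the right side of (9). ∎

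**Lemma 2.** Let $0\le i\le r-2$ and $c\ge1$. Let $k$ be a random node and $\mathcal I$ a random $i$-set with $k\notin\mathcal I$ and $F(\mathcal I+k)>0$. If
$$\Pr(\mathcal I\mid k)\le c\,F_k^0(\mathcal I)\Big/\binom{r-1}{i},\tag{10}$$
then
$$\mathbb E\ln\frac{F(\mathcal I)}{F(\mathcal I+k)}\ \ge\ \mathbb E\ln\frac1{\mu_k}-\ln c .$$

*Proof:* Put $y=F^1_k(\mathcal I)/F_k^0(\mathcal I)$, which is positive and finite almost surely. By (10) and (8),
$$\mathbb E[y\mid k]\ \le\ c\sum_{\mathcal I:\ \Pr(\mathcal I\mid k)>0}F_k^1(\mathcal I)\Big/\binom{r-1}{i}\ \le\ c.\tag{11}$$
By (7), the logarithm in the statement equals $\ln\big(1+\frac{1-\mu_k}{\mu_ky}\big)$. This function of $y$ is strictly convex and strictly decreasing. Its mean given $k$ is therefore at least
$$\ln\Big(1+\frac{1-\mu_k}{\mu_kc}\Big)\ge\ln\frac1{\mu_kc}.\qquad∎$$

We now reveal a random group one node at a time, as in random-order entropy proofs [13]. The resulting quantity $\sum_k\mu_k\ln(1/\mu_k)$ also bounds the entropy of log-concave distributions on sets [14], but no such property is assumed here.

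Choose $\tau$ with probability $\ell_\tau/L$, and choose a uniform receiver $k^*$ of $\tau$. Put $\mathcal T=\mathcal T_\tau$ and $\mathcal R=\mathcal T-k^*$. Lemma 1 and (1) give
$$\Pr(k^*=k)=\frac{\mu_k}r,\qquad \Pr(\mathcal I\subseteq\mathcal T\mid k^*=k)\le F_k^0(\mathcal I)\quad(k\notin\mathcal I).\tag{12}$$
In particular, $\mathbb E\ln(1/\mu_{k^*})=\ln\bar m$.

By (12), $F(\mathcal R)>0$, so $F(\mathcal R)\ge1/N$. With $U=\mathbb E\ln(1/F(\mathcal R))$, this gives
$$\ln N\ge U.\tag{13}$$
The pair $(\mathcal T,k^*)$ takes at most $rG$ values. By (12) and (7), a value $(\mathcal T_0,k)$ has probability at most $\frac{\mu_k}{r(1-\mu_k)}F(\mathcal T_0-k)$. Bounding the entropy of the pair from both sides gives
$$\ln G\ \ge\ \mathbb E\ln\frac{1-\mu_{k^*}}{\mu_{k^*}}+U\ =\ \ln(\kappa\bar m)+U.\tag{14}$$

For any ordering $k_1,\dots,k_{r-1}$ of $\mathcal R$, let $\mathcal I_i=\{k_1,\dots,k_i\}$. Then
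$$U=\sum_{i=0}^{r-2}\mathbb E\ln\frac{F(\mathcal I_i)}{F(\mathcal I_i+k_{i+1})},\tag{15}$$
and each logarithm is nonnegative. We use three arguments.

*1) Balanced shuffles.* Here $k^*$ is uniform in $\mathcal T$ given $\mathcal T$. Order $\mathcal R$ uniformly. Then $(\mathcal T,k_{i+1})$ has the law of $(\mathcal T,k^*)$, and $\mathcal I_i$ is a uniform $i$-subset of $\mathcal T-k_{i+1}$. By (12), condition (10) holds with $c=1$. Hence $U\ge(r-1)\ln\bar m$, and (13), (14) give (3).

*2) General shuffles, uniform order.* Order $\mathcal R$ uniformly. For each $i$, node $k_{i+1}$ is a receiver with probability $\frac{r-2}{r-1}$, independently of $\tau$. Condition on this event. Then $(\tau,k_{i+1})$ has the law of $(\tau,k^*)$.

Given $(\tau,k_{i+1})$, node $k^*$ is uniform among the other $r-2$ receivers. At most $r-1-i$ of these lie outside a given $i$-subset of $\mathcal T-k_{i+1}$. So this subset equals $\mathcal I_i$ with probability at most
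$$\frac{r-1-i}{(r-2)\binom{r-2}{i}}=\frac{r-1}{(r-2)\binom{r-1}{i}}.\tag{16}$$
Thus (10) holds with $c=\frac{r-1}{r-2}$. Discarding the steps of (15) that reveal the sender,
$$U\ge(r-2)\Big(\ln\bar m-\ln\frac{r-1}{r-2}\Big)\ge(r-2)\ln\bar m-1 .$$

*3) General shuffles, sender first.* Put $k_1=s_\tau$ and order the rest of $\mathcal R$ uniformly. The first term of (15) is at least $\ln m_{\min}$. For $i\ge1$, node $k_{i+1}$ is a uniform receiver. The set $\mathcal I_i$ consists of the sender and a uniform $(i-1)$-subset of the other $r-2$ receivers. So (10) holds with $c=\binom{r-1}{i}/\binom{r-2}{i-1}=(r-1)/i$.

The product of these constants over $1\le i\le r-2$ is $(r-1)^{r-1}/(r-1)!\le e^{r-2}$. Hence
$$U\ge\ln m_{\min}+(r-2)\ln\bar m-(r-2).$$

Parts 2 and 3 give $U\ge\ln\Lambda$, and (13), (14) give (2). ∎

## Appendix B: Proof of Theorem 2

The bounds are (3) with $X=m^r$ and $\kappa=1-1/m$. Example 1 attains them.

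Suppose $N=m^{r-1}$. Then (13) is an equality, so $F(\mathcal R)=1/N$ almost surely. Every application of Lemma 2 in part 1 of Appendix A is also an equality. For every $i\le r-2$ and every $k$, this forces $y=1$ almost surely. By (11), it also forces every $i$-set with $F_k^1(\mathcal I)>0$ to have positive probability given $k$.

Take $i=r-2$. Every $(r-1)$-subset of a batch then occurs as $\mathcal R$, so it shares exactly one file.

Take $i=1$. Whenever nodes $a$ and $k$ share a file, $y=1$ gives $F(\{a,k\})=m^{-2}$. Since $\sum_{a\ne k}F(\{a,k\})=(r-1)/m$, node $k$ shares files with exactly $(r-1)m$ nodes. Call the remaining $m-1$ nodes its *strangers*. In particular, $m$ is an integer.

Any two members of a group share a file. Indeed, a third member is a receiver in that group, because the shuffle is balanced, and (9) applies to it.

Let $\mathcal A$ be a batch without $k$. Some transmission received by $k$ depends on $V_{k,\mathcal A}$. By Lemma 1, the other $r-1$ members of its group lie in $\mathcal A$, and none of them is a stranger of $k$. So $\mathcal A$ contains at most one stranger of $k$. A batch containing $k$ contains none.

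Therefore any two strangers of $k$ are strangers of each other. The nodes split into $r$ sets of $m$ mutual strangers, and every batch takes one node from each set. The files are thus $m^{r-1}$ points of $[m]^r$, no two of which agree in $r-1$ coordinates. ∎

## Appendix C: Proof of Theorem 3

By Definition 2, a cancellation shuffle satisfies (9), $|\mathcal T_\tau|\le r+1$, and $\sum_\tau(|\mathcal T_\tau|-1)\ell_\tau=L_{\rm u}$. Put $d_\tau=\max\{|\mathcal T_\tau|-r+1,\,0\}\in\{0,1,2\}$. Then
$$W:=\sum_\tau d_\tau\ell_\tau\ \ge\ L_{\rm u}-(r-2)L\ \ge\ \frac{L_{\rm u}}{r-1}.$$

Choose $\tau$ with probability $d_\tau\ell_\tau/W$. Delete $d_\tau$ uniformly chosen receivers from $\mathcal T_\tau$ to obtain an $(r-1)$-set $\mathcal R$, and order it uniformly. Relations (13) and (15) still hold.

Condition on the event that $k_{i+1}$ is a receiver, and write $\mathbb E_i$ for the conditional mean. This event has probability $\frac{r-2}{r-1}$ and is independent of $\tau$.

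If $d_\tau=1$, then (16) applies. If $d_\tau=2$, fix $(\tau,k_{i+1})$. A given $i$-subset of $\mathcal T_\tau-k_{i+1}$ equals $\mathcal I_i$ with probability
$$\frac{i}{(r-2)\binom{r-1}{i-1}}=\frac{r-i}{(r-2)\binom{r-1}{i}}$$
if it contains the sender, and with the smaller probability $(r-2-i)/\big((r-2)\binom{r-1}{i}\big)$ otherwise. Since $k_{i+1}$ is uniform among the receivers, in both cases
$$\Pr(\tau,k,\mathcal I)\le\frac{\ell_\tau\,\gamma_{\tau,i}}{W(r-2)\binom{r-1}{i}},\qquad \gamma_{\tau,i}=\begin{cases}1,&d_\tau=1,\\2(r-i)/r,&d_\tau=2.\end{cases}$$

Let $y$ be as in Lemma 2. By (9) and (8),
$$\mathbb E_i[y/\gamma_{\tau,i}]\le\frac{L_{\rm u}}{W(r-2)}\le\frac{r-1}{r-2}.$$
By AM–GM, $\prod_{i=1}^{r-2}\gamma_{\tau,i}\le(1+1/r)^{r-2}\le e$. Also $y=1$ when $i=0$. Jensen's inequality now gives
$$\sum_{i=0}^{r-2}\mathbb E_i\ln y\le(r-2)\ln\frac{r-1}{r-2}+1\le2 .$$

Finally, weighted AM–GM gives $\ln(1+(m-1)/y)\ge\ln m-(1-1/m)\ln y$. Substituting in (15),
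$$\ln N\ge\frac{r-2}{r-1}\big((r-1)\ln m-2\big)\ge(r-2)\ln m-2.\qquad∎$$

## Appendix D: Proof of Theorem 4

Sufficiency of (4) was shown in Section IV-A.

*1) Necessity of (4).* Let $Y$ be the sequence of all transmissions, so $H(Y)\le L_{\rm u}/r$. For an $(r+1)$-set $\mathcal S$, call $V_{\mathcal S}=(V_{k,\mathcal S-k})_{k\in\mathcal S}$ a *cell*. The cells are independent, and $(Z_k,D_k)$ consists of the cells with $k\in\mathcal S$.

Let $C$ be any collection of cells. By the chain rule and decodability,
$$I(Y;Z_k\mid C)\ge\sum_{\tau:\,s_\tau=k}H(Y_\tau\mid Y_{<\tau},C),\qquad I(Y;D_k\mid Z_k,C)=H(D_k\mid C).$$
Adding these and summing over $k$,
$$\sum_kI(Y;Z_k,D_k\mid C)\ \ge\ H(Y\mid C)+\sum_kH(D_k\mid C).\tag{17}$$

First let $C$ contain all cells except $V_{\mathcal S}$, and put $h_{\mathcal S}=H(Y\mid C)$. The left side of (17) is $(r+1)h_{\mathcal S}$. Also $h_{\mathcal S}\ge I(Y;D_k\mid Z_k,C)=a_{\mathcal S,k}$ for $k\in\mathcal S$. Hence
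$$h_{\mathcal S}\ge\max\Big\{\frac1r\sum_{k\in\mathcal S}a_{\mathcal S,k},\ \max_{k\in\mathcal S}a_{\mathcal S,k}\Big\}.\tag{18}$$

Next, for a collection $C$ of cells put $f(C)=I(Y;C)$. This function is supermodular because the cells are independent. Let $C_k$ be the cells with $k\in\mathcal S$. Inequality (17) with no conditioning gives
$$\sum_kf(C_k)\ge H(Y)+L_{\rm u}\ge(r+1)H(Y).$$

Fix $\mathcal S$ and order the cells with $V_{\mathcal S}$ last. Give each cell the weight $I(Y;\text{cell}\mid\text{earlier cells})$, and let $b(C)$ be the total weight of $C$. Independence gives $b(C)\ge f(C)$ for every $C$. Each cell belongs to $r+1$ of the collections $C_k$, so $\sum_kb(C_k)=(r+1)H(Y)$.

Thus $b-f$ is nonnegative and submodular, and it vanishes on every $C_k$. It therefore vanishes on their intersections. The intersection of the $C_k$ over $k\in\mathcal S$ is the single cell $V_{\mathcal S}$, whose weight is $h_{\mathcal S}$. Hence $h_{\mathcal S}=I(Y;V_{\mathcal S})$ for every $\mathcal S$, and
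$$\sum_{\mathcal S}h_{\mathcal S}\le H(Y)\le\frac{L_{\rm u}}r=\sum_{\mathcal S}\frac1r\sum_{k\in\mathcal S}a_{\mathcal S,k}.$$
Comparison with (18) proves (4).

*2) The batches are paving.* Since all $q_k$ are positive, (4) implies the following property.

**(P)** If an $(r+1)$-set contains a batch, then at most one of its $r$-subsets is not a batch.

Let $\mathcal R$ be an $(r-1)$-set, and suppose that a set $\mathcal U\supseteq\mathcal R$ contains a batch. We claim that $\mathcal U$ contains a batch that includes $\mathcal R$. Choose a batch $\mathcal A\subseteq\mathcal U$ maximizing $|\mathcal A\cap\mathcal R|$, and suppose $k\in\mathcal R\setminus\mathcal A$. Then $|\mathcal A\setminus\mathcal R|\ge2$. By (P), $\mathcal A+k-j$ is a batch for some $j\in\mathcal A\setminus\mathcal R$, contradicting maximality.

Taking $\mathcal U=[K]$ shows that $\mathcal R$ lies in a batch. Now let $\mathcal H(\mathcal R)$ consist of $\mathcal R$ and all $x\notin\mathcal R$ for which $\mathcal R+x$ is not a batch. By the claim, $\mathcal H(\mathcal R)$ contains no batch. It also contains every batch-free set that includes $\mathcal R$. So each $(r-1)$-set lies in exactly one maximal batch-free set, and these sets are the required hyperplanes.

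*3) Counting.* Fix a node $a$. Map each $(r-1)$-set $\mathcal R\not\ni a$ to $\mathcal R+a$ if this is a batch, and otherwise to any batch containing $\mathcal R$. Suppose distinct $\mathcal R,\mathcal R'$ have the same image $\mathcal A$. Then $a\notin\mathcal A$, and neither $\mathcal R+a$ nor $\mathcal R'+a$ is a batch. This contradicts (P) for $\mathcal A+a$. The map is therefore injective, and $N_{\rm b}\ge\binom{K-1}{r-1}$.

*4) Every paving family occurs.* Two non-members inside an $(r+1)$-set share $r-1$ nodes, so they lie in one hyperplane, which then contains the whole set. Thus every paving family satisfies (P). Put $\nu(\mathcal A)\propto\prod_{k\in\mathcal A}q_k$ on the family. Within each $\mathcal S$, the nonzero $a_{\mathcal S,k}$ are equal, and there are $0$, $r$ or $r+1$ of them. So (4) holds. ∎

## Appendix E: Proof of Theorem 5

For $r\le h<K$, define
$$z(h)=\binom{h-1}{r-1}\Big/\binom{K-1}{r-1},\qquad z^*=\frac{K-r}{r(K-1)}<\frac1r .$$
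Let $|\mathcal H|=h$, and let $J$ be the number of copies of a uniformly chosen file that lie outside $\mathcal H$. Under the mapping (5), $\Pr(J=j)$ is proportional to $\binom{h-1}{r-1-j}\binom{K-h}{j}$ for $j\ge1$. This is a hypergeometric law conditioned to be positive, with mean
$$M(h)=\frac{(r-1)(K-h)}{(K-1)(1-z(h))}.$$
Consequently,
$$M(h)\le\frac{r(K-h)}K\quad\Longleftrightarrow\quad z(h)\le z^*.\tag{19}$$

*1) Hyperplanes are not too large.* Consider a homogeneous network with gain $r$, and a hyperplane $\mathcal H$ of size $h\ge r$. Let $\phi_j$ be the average of $\nu$ over the $r$-sets with $j$ nodes outside $\mathcal H$, so $\phi_0=0$.

For $2\le j\le\min\{r-1,K-h\}$, average (4) over the sets $\mathcal S$ with $j$ nodes outside $\mathcal H$ and over $k\in\mathcal S\setminus\mathcal H$. This gives
$$r\phi_{j-1}\le j\phi_{j-1}+(r+1-j)\phi_j,\qquad\text{that is,}\qquad\frac{\phi_{j-1}}{r-j+1}\le\frac{\phi_j}{r-j}.$$
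So the law of $J$ under $\nu$ has a nondecreasing likelihood ratio relative to its law under (5), apart from possible extra mass at the top value $r$. Its mean is therefore at least $M(h)$. Equal storage makes this mean $r(K-h)/K$. By (19),
$$z(h)\le z^*.\tag{20}$$

For $r=2$, this says $h\le K/2$. Every node then lies in at least $K/2$ batches, so $N_{\rm b}\ge K^2/4$. Example 3 attains this for even $K$.

*2) The bound for all $K$.* A hyperplane of size $h$ omits $\binom hr$ of the $r$-sets. Adding a node outside the hyperplane to such a set gives an $(r+1)$-set whose other $r$-subsets are all batches. No $(r+1)$-set arises twice, so
$$\sum_{\mathcal H}\binom{|\mathcal H|}{r}(K-|\mathcal H|)\le\binom K{r+1}=\binom Kr\frac{K-r}{r+1}.$$
Hence the hyperplanes with $K-|\mathcal H|\ge(K-r)/2$ together omit a fraction at most $2/(r+1)$. There is at most one other hyperplane, since two would share more than $r$ nodes. By (20), it omits a fraction $\frac hKz(h)<1/r$. The total is less than $3/r$.

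*3) The lower bound in (6).* Fix $r\ge3$ and $\varepsilon>0$, and let $K\to\infty$. Each $(r-1)$-set lies in one hyperplane. So the hyperplanes of size at most $\varepsilon K$ omit at most $\varepsilon K\binom K{r-1}/r$ sets, which is a fraction $\varepsilon+o(1)$.

Two hyperplanes share at most $r-2$ nodes, so any $n$ of them have total size at most $K+\binom n2(r-2)$. For large $K$, fewer than $\lceil2/\varepsilon\rceil$ hyperplanes therefore exceed size $\varepsilon K$, and their relative sizes $x_i$ sum to at most $1+o(1)$.

By (20), each $x_i\le\alpha+o(1)$. Since $\alpha>1/2$, convexity shows that these hyperplanes omit a fraction at most
$$\sum_ix_i^r\le\alpha^r+(1-\alpha)^r+o(1).$$
Letting $\varepsilon\to0$ proves the lower bound.

*4) Achievability.* Let $h$ be the largest integer with $z(h)\le z^*$. Then $h/K\to\alpha\in(1/2,1)$, so $r\le K-h\le h$ for large $K$. Take a set $\mathcal H$ of size $h$, with complement $\mathcal H'$.

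Apply (19) to both sets. The mean number of copies in $\mathcal H'$ is at most $r|\mathcal H'|/K$ under $\nu_{\mathcal H}$, and at least this value under $\nu_{\mathcal H'}$. Some rational convex combination of the two mappings gives equality. By symmetry within each set, every node then maps a fraction $r/K$ of the files.

Condition (4) is linear in $\nu$, so this combination has gain $r$. It has at most
$$\binom Kr-\binom hr-\binom{K-h}{r}$$
batches, which proves (6). ∎
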